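# Time-space tradeoffs for quantum structure learning of Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Zhao, Wan and Luo recovers the graph of a bounded-degree $r$-wise Markov random field on $n$ nodes in time $\tilde O(n^{(r+1)/2})$. For fixed model parameters it needs only polylogarithmically many qubits. In this work we ask how far it can be improved. Fix the order $r$, a degree bound $d\ge r$, and coupling bounds with $0<\tanh\alpha\le\tanh^2\beta$. We prove that a quantum algorithm with $S$ qubits, $\log n\le S\le n$, that prints the graph on a write-only tape must make $\Omega\big(n(n/S)^{1-1/r}\big)$ queries to the samples. The bound is unconditional and holds for any number of samples and any output order. For Ising models it is tight up to logarithms: the quantum query complexity is $\tilde\Theta(n^{3/2}/\sqrt S)$, against $\tilde\Theta(n^2/S)$ classically. Their exponent $3/2$ is therefore optimal at polylogarithmic memory. For $r\ge3$ a gap remains, but we show that $(r+1)/2$ is optimal for algorithms that see only exact marginals of bounded order.

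## I. Introduction

A Markov random field (MRF) describes the conditional independences among $n$ variables by an undirected graph, and structure learning is the task of recovering that graph from samples. Bresler [1] showed that a greedy procedure learns every non-degenerate Ising model of bounded degree in time $\tilde O(n^2)$. Hamilton, Koehler and Moitra [2] extended this to $r$-wise interactions in time $\tilde O(n^r)$, and Klivans and Meka [3] obtained the same exponent by multiplicative weights.

Zhao, Wan and Luo [4] accelerated the algorithm of Ref. [2] by quantum maximum finding and reached time $\tilde O(n^{(r+1)/2})$. They read the samples through an oracle and treat one node at a time, so for fixed model parameters their workspace has $\operatorname{polylog}n$ qubits. It is not clear that a matching lower bound should exist. The whole input has only $O(n\log n)$ bits, so query complexity alone cannot give an exponent above one. Classically, fast matrix multiplication with a large memory beats exhaustive search for the related problem of finding correlated pairs [5].

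In this work we prove superlinear lower bounds by taking the memory into account. Fix $d\ge r\ge 2$ and coupling bounds with $0<\tanh\alpha\le\tanh^2\beta$. The algorithm has $S$ qubits, where $\log n\le S\le n$, and prints edges irrevocably, in any order.

1. Every such quantum learner makes $\Omega\big(n(n/S)^{1-1/r}\big)$ queries, however many samples it is given (Theorem 3).
2. For Ising models, once $S$ and the number of samples exceed a constant multiple of $\log n$, the query complexity is $\tilde\Theta(n^{3/2}/\sqrt S)$ for quantum algorithms and $\tilde\Theta(n^2/S)$ for classical ones (Theorems 1, 3 and 4). At polylogarithmic memory, the algorithm of Ref. [4] is thus optimal up to logarithms and polynomially faster than every classical algorithm.
3. If the samples are replaced by an oracle for exact marginals on at most $s$ nodes, then $\Omega\big((n/s)^{(r+1)/2}\big)$ calls are necessary, with any amount of memory (Theorem 5).

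We know of no earlier superlinear lower bound for structure learning in the input model of Ref. [4]. Memory bounds for one-pass learners [6] do not apply, because the samples here can be read again.

Our proof cuts the computation into slices, following Borodin and Cook [7] and the quantum version of Klauck, Špalek and de Wolf [8]. The obvious hard instance hides many correlated pairs, which leads to finding many collisions. For that problem Hamoudi and Magniez [9] obtain the exponent $4/3$ at small memory, and they show that improving it would give a tradeoff for element distinctness. We use a different instance. Two correlated nodes are either adjacent or linked through a hidden set of $r-1$ other nodes. Printing the edge then asserts that the hidden set does not exist. Outputs that certify absence also underlie Beame's classical bound for unique elements [10].

The main difficulty is that the algorithm may choose which absences to assert. The bound of Ref. [8] assumes an output schedule that is independent of the input. Recently, Beame, Holman and Kornerup [11] treated sorting without this assumption. Beame, Kornerup and Whitmeyer [12] proved *selective* direct product theorems, in which the algorithm chooses the instances that it answers.

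Our Theorem 2 is selective in that sense, but its questions are not separate instances. There are $\Theta(n)$ planted parity questions about the same $n$ nodes, and dividing the nodes among them would leave instances of constant size. For a single question we recover the exponent of the $k$-sum lower bound of Belovs and Špalek [13]. We borrow their idea of dropping the top component of an orthogonal decomposition. Related transfers between planted and uniform inputs appear in Belovs's framework [14], and our final recurrence has the form of the one in Ref. [9].

Sec. II fixes the model of computation. Sec. III constructs the hard MRFs and proves the classical bound. Sec. IV proves the direct product theorem and the main results, and Sec. V discusses what remains open.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $[A,B]=AB-BA$. Logarithms have base 2. Implicit constants may depend on $r,d,\alpha,\beta$, and a tilde hides powers of $\log n$. Throughout, $n$ is sufficiently large.

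### B. Markov random fields

A binary $r$-wise MRF is a distribution on $\{\pm1\}^n$ of the form
$$
p(x)\propto\exp\Big(\sum_{e\in H}\theta_e\prod_{j\in e}x_j\Big),
$$
where each hyperedge $e\in H$ has at most $r$ nodes and $\theta_e\neq0$. Its graph joins two nodes if they lie in a common hyperedge. As in Ref. [2], the MRF is $(\alpha,\beta)$-non-degenerate if $|\theta_e|\le\beta$ for all $e$ and $|\theta_e|\ge\alpha$ for all maximal $e$.

Let $\mathcal M_r$ be the class of such MRFs with degree at most $d$. The case $r=2$ is the Ising model. All lower bounds assume
$$
d\ge r\ge2,\qquad 0<\tanh\alpha\le\tanh^2\beta. \tag{1}
$$

### C. Model of computation

Given $M$ samples, the *column* of node $j$ is the vector $X_j\in\Sigma:=\{\pm1\}^M$ of its values. Columns are multiplied coordinatewise. In Ref. [4], a query returns one chosen coordinate of $X_j$, in superposition over $j$. We call this a *bit query*. Our lower bounds allow more.

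**Definition 1.** A *column query* is a unitary
$$
O=\sum_{j\in[n]}|j\rangle\langle j|\otimes O_j(X_j),
$$
where the unitary $O_j(X_j)$ acts on the remaining qubits and depends on the data only through $X_j$. The maps $O_j$ may change from query to query.

A bit query is a column query, even when it is controlled or made in superposition over the samples.

**Definition 2.** A *learner with space $S$ and $T$ queries* operates on $S$ qubits, which include its classical memory and the index register. Before, between and after the queries it applies arbitrary data-independent quantum instruments, which may depend on the step number. Each outcome is a possibly empty list of pairs of nodes. The list is appended to a tape that is not counted in $S$ and cannot be read or erased. For every model in the class, the set of printed pairs must equal the edge set with probability at least $2/3$, over the samples and the outcomes.

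Pairs may be repeated, and their order and timing may depend on the data. A classical learner is the analogous randomized algorithm with $S$ bits, which accesses one column per query. A lower bound on $T$ is also a lower bound on the running time.

### D. Subroutines

The next two results are used only for the upper bound.

**Lemma 1** (Theorem 5.7 of Ref. [2] and its proof, for $r=2$). *There are constants $\tau,L,c_0$ and an empirical score $\hat v_{u,j|V}$, computed from the columns of $u$, $j$ and the nodes of $V$, with the following property. Given $\lceil c_0\log n\rceil$ samples from a model in $\mathcal M_2$, with probability at least $0.9$ the following holds for all $u$. Start from $V=\emptyset$ and repeatedly add any $j\notin V\cup\{u\}$ with $\hat v_{u,j|V}>\tau$. The process stops with $|V|\le L$, and removing the $j\in V$ with $\hat v_{u,j|V\setminus\{j\}}<\tau$ leaves exactly the neighbors of $u$.*

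**Lemma 2** (Quantum search [15], with repetition). *Suppose that an unknown number $g$ of $n$ items are marked. With probability at least $1-n^{-3}$, one can find a marked item, or correctly report that there is none, within $O\big(\sqrt{n/\max(g,1)}\,\log n\big)$ tests and with $O(\log n)$ additional qubits.*

## III. Hard models and the classical tradeoff

### A. Edges that can be explained away

Put $k=r-1$ and $m=\lfloor n/(2r)\rfloor$. Choose distinct nodes $u_i,v_i$ for $i\in[m]$. Among the other nodes choose disjoint *pools* $P_1,\dots,P_k$ of size $2m$ each, and let $P$ be their union. A *connector* is a set containing one node from each pool.

Draw $b\in\{0,1\}^m$ uniformly. Independently, draw a uniformly random sequence $\mathbf C=(C_1,\dots,C_m)$ of disjoint connectors. With $\tanh J=\tanh^2\beta$, define
$$
p_{b,\mathbf C}(x)\propto\exp\Big(\sum_{i:\,b_i=0}J\,x_{u_i}x_{v_i}+\sum_{i:\,b_i=1}\beta\,(x_{u_i}+x_{v_i})\prod_{w\in C_i}x_w\Big). \tag{2}
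$$
The graph has degree at most $r$, and its cliques have at most $r$ nodes. By Eq. (1) we have $\alpha\le J\le\beta$, so the model lies in $\mathcal M_r$. The pair $\{u_i,v_i\}$ is an edge exactly when $b_i=0$. For $r=2$ the model is a ferromagnet on disjoint paths with at most two edges.

**Lemma 3.** *The columns of $M$ samples from Eq. (2) can be generated in two stages.*

1. *Independently of $(b,\mathbf C)$, draw independent uniform $z_1,\dots,z_m\in\Sigma$. Obtain each of $X_{u_i}$ and $X_{v_i}$ by multiplying the coordinates of $z_i$ by fresh independent signs of mean $\tanh\beta$. Give the remaining nodes outside $P$ uniform columns.*
2. *Draw the pool columns $f=(f_w)_{w\in P}$ uniformly, subject to*
$$
\prod_{w\in C_i}f_w=z_i\quad\text{for every }i\text{ with }b_i=1. \tag{3}
$$

*Proof.* The law in Eq. (2) factorizes over the sets $\{u_i,v_i\}\cup C_i$ and the remaining single nodes.

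Suppose $b_i=1$, and let $z=\prod_{w\in C_i}x_w$. The sum $\sum_{y=\pm1}e^{\beta yz}$ does not depend on $z$, so the spins on $C_i$ are uniform. Given these spins, $x_{u_i}$ and $x_{v_i}$ are independent with mean $z\tanh\beta$.

Suppose $b_i=0$. The spins on $C_i$ are uniform and independent of $(x_{u_i},x_{v_i})$. This pair has zero means and correlation $\tanh^2\beta$, and these moments determine its law. Both cases agree with the two stages. ∎

We call everything drawn in the first stage the *side data*. An algorithm *certifies $K$ indices* if it outputs a set $Y\subseteq[m]$ of size $K$ with $b_i=0$ for all $i\in Y$. Such an algorithm may know the side data, and it may choose $Y$ adaptively.

### B. From certification to tradeoffs

The following is the slicing argument of Refs. [7, 8], with the replacement of the memory by the maximally mixed state [16].

**Lemma 4.** *Let $t(K)$ be positive integers. Suppose that for every $K\le m$ and all fixed side data, algorithms with $t(K)$ queries and unlimited memory certify $K$ indices with probability at most $2^{-K/4}$. Then every learner for $\mathcal M_r$ has $T\ge t(\lfloor m/3\rfloor)$. If $\log n\le S\le m/72$, it also has*
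$$
T\ge\frac{m}{72S}\,t(12S).
$$
*This holds both for quantum and for classical algorithms.*

*Proof.* Run the learner on the random model of Eq. (2). With probability at least $2/3-o(1)$, it succeeds and at least $m/3$ of the bits $b_i$ vanish. On this event it certifies $\lfloor m/3\rfloor$ indices, which proves the first bound.

For the second bound, put $K=12S$ and $\ell=\lfloor m/(3K)\rfloor\ge m/(72S)$. Suppose $T\le\ell\,t(K)$, and cut the computation into at most $\ell$ slices with at most $t(K)$ queries each. On the event above, some slice prints at least $K$ distinct pairs $\{u_i,v_i\}$, and the first $K$ of them all have $b_i=0$.

Fix a slice. For each value of the data, the state entering it is a density matrix on $S$ qubits. It is therefore at most $2^S$ times the maximally mixed state, in the positive semidefinite order. Started from the maximally mixed state, the slice is an algorithm with $t(K)$ queries. So the actual slice certifies $K$ indices with probability at most $2^S2^{-K/4}\le n^{-2}$. A union bound over the slices gives a contradiction. The classical case is the same, with diagonal states. ∎

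### C. Classical lower bound

**Theorem 1.** *Assume Eq. (1) with $r=2$, and let $\log n\le S\le n$. For any number of samples, a classical learner for $\mathcal M_2$ makes $\Omega(n^2/S)$ column queries.*

*Proof.* We verify the hypothesis of Lemma 4 with $t(K)=\lfloor m/2\rfloor$. Fix the side data and the coins. When a pool node $w$ is queried, also reveal whether $C_i=\{w\}$ for some $i$ with $b_i=1$, and if so reveal $i$. If there is no such $i$, the column of $w$ is fresh and uniform.

The transcript thus conditions $(b,\mathbf C)$ in only two ways. It reveals some connectors with $b_i=1$. It also states that no connector with $b_i=1$ meets a certain set of at most $m/2$ nodes.

If $Y$ contains a revealed index, certification fails. For any other $i$, condition further on $(b_j,C_j)$ for all $j\ne i$. There are $m+1$ possible positions for $C_i$. All are compatible with $b_i=0$, and at least half are compatible with $b_i=1$. So $b_i=0$ has conditional probability at most $2/3$. By the chain rule, certification has probability at most $(2/3)^K\le2^{-K/4}$.

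Lemma 4 now gives the claim. Its first bound covers the range $S>m/72$. ∎

## IV. Quantum tradeoff for MRF structure learning

In Secs. IV A to IV D we fix the side data and a quantum algorithm with
$$
t\le\frac{m}{1600k^3}
$$
queries and unlimited memory. Put $\rho=kt/m$. After purification, the algorithm consists of queries and data-independent unitaries. It ends with a projective measurement, whose outcomes are the $K$-sets $Y$, with projectors $F_Y$, and a failure symbol. Let $\Pi_x$ project onto the value $x$ of the index register.

### A. Partial instances and an averaging lemma

The state of the algorithm is a unit vector $\psi(f)$, defined for every $f\in\Sigma^P$. Say that a function of $f$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ columns. A query multiplies the branch $\Pi_x\psi$ by a function of one column. Hence the state after $s$ queries has degree at most $s$.

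We will delete indices from the instance. For $I\subseteq[m]$, an *$I$-context* is a list $\sigma=(b_j,C_j)_{j\notin I}$ of bits and disjoint connectors. Let $\nu_I$ be the law of $(\sigma,f)$, where $\sigma$ is uniform and $f$ is uniform subject to Eq. (3) for the indices outside $I$. The original instance is $\nu_\emptyset$.

For a vector-valued function $\phi(\sigma;f)$, defined for all $I$-contexts and all $f\in\Sigma^P$, put
$$
\|\phi\|_I^2=\mathbb E_{\nu_I}\|\phi(\sigma;f)\|^2 .
$$
We regard $\psi$ as such a function for $I=\emptyset$. It does not depend on its context.

A pool node is *free* if it lies in no connector of $\sigma$. Each pool has at least $m$ free nodes. Given $\sigma$ and the other columns, the free columns are independent and uniform.

Let $\mathsf E_w$ denote the uniform average over $f_w$. Put $\mathsf D_w=1-\mathsf E_w$ and $\mathsf D_U=\prod_{w\in U}\mathsf D_w$.

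**Lemma 5.** *Fix a context and the columns that are not free. Let $U$ consist of independent uniformly random free nodes, one from each of $a$ specified pools. If every function $h_U$ has degree at most $kt$, then*
$$
\mathbb E_f\big\|\mathbb E_U\,\mathsf D_Uh_U\big\|^2\le\rho^{a}\;\mathbb E_{U,f}\|h_U\|^2 .
$$

*Proof.* Use the orthogonal decomposition $h=\sum_Vh^V$ over sets $V$ of free nodes, where $h^V=\mathsf D_V\prod_{w\text{ free},\,w\notin V}\mathsf E_w\,h$. The $V$-component of $\mathbb E_U\mathsf D_Uh_U$ is $\mathbb E_U[\mathbf 1_{U\subseteq V}\,h_U^V]$. It vanishes unless $|V|\le kt$, and in that case $\Pr[U\subseteq V]\le\rho^a$. By Cauchy–Schwarz, its squared norm is at most $\rho^a\,\mathbb E_{U,f}\|h_U^V\|^2$. Now sum over $V$. ∎

### B. Transferring a state across a planted constraint

Fix an index $i$ and a connector $C$. For a proper subset $U\subsetneq C$, define
$$
(R_Ug)(f)=\mathbb E\,g(f').
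$$
Here $f'$ agrees with $f$ outside $C\setminus U$, and is uniform on $C\setminus U$ subject to $\prod_{w\in C}f'_w=z_i$. Under this constraint, the columns of any proper subset of $C$ are independent and uniform. This has two consequences.

- We have $\mathsf E_wR_U=R_{U\setminus\{w\}}$ for $w\in U$.
- If $f$ is uniform on $C$, then $f'$ is uniform on $C$ subject to the constraint.

Define the transfer operator
$$
\Gamma_{i,C}=\sum_{U\subsetneq C}\mathsf D_UR_U. \tag{4}
$$
It fixes every function that does not depend on the columns in $C$, because only the term $U=\emptyset$ survives. Transfer operators on disjoint connectors commute.

The next lemma is the reason for this definition. A query fails to commute with $\Gamma_{i,C}$ only through a term that is centered in all the other columns of $C$.

**Lemma 6.** *Let $O_x$ act by pointwise multiplication with a unitary $O_x(f_x)$. If $x\notin C$, then $[\Gamma_{i,C},O_x]=0$. If $x\in C$, then*
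$$
[\Gamma_{i,C},O_x]\,g=\mathsf D_{C\setminus\{x\}}\,h,\qquad h(f)=\big(O_x(f'_x)-O_x(f_x)\big)\,g(f'),
$$
*where $f'$ is obtained from $f$ by replacing $f_x$ with $z_i\prod_{w\in C\setminus\{x\}}f_w$.*

*Proof.* The first claim holds because $\Gamma_{i,C}$ leaves the column $f_x$ untouched.

For the second, let $C'=C\setminus\{x\}$. For each $U\subsetneq C'$, pair the terms $U$ and $U\cup\{x\}$ of Eq. (4):
$$
\mathsf D_UR_U+\mathsf D_{U\cup\{x\}}R_{U\cup\{x\}}=\mathsf D_U(\mathsf E_x+\mathsf D_x)R_{U\cup\{x\}}=\mathsf D_UR_{U\cup\{x\}} .
$$
This operator leaves $f_x$ untouched, so it commutes with $O_x$. The only unpaired term is $\mathsf D_{C'}R_{C'}$. Here $\mathsf D_{C'}$ commutes with $O_x$, and $R_{C'}$ is the substitution $f\mapsto f'$. ∎

### C. The progress measure

Let $i\notin I$, and let $\phi$ be a function of an $I$-context and of $f$. For an $(I\cup\{i\})$-context $\sigma$, write $(\sigma,c,C)$ for its extension by $b_i=c$ and $C_i=C$. Define
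$$
Z_i\phi(\sigma;\cdot)=\mathbb E_C\,\phi(\sigma,0,C;\cdot),\qquad W_i\phi(\sigma;\cdot)=\mathbb E_C\,\Gamma_{i,C}\,\phi(\sigma,1,C;\cdot),
$$
where $C$ is a uniformly random connector of free nodes. Put
$$
A_i=\tfrac12(Z_i-W_i),\qquad B_i=\tfrac12(Z_i+W_i).
$$
Informally, $A_i\psi$ is the part of the state that knows $b_i$ and does not know where $C_i$ is.

Operators with different indices commute. Indeed, either order averages over a uniformly random pair of disjoint free connectors, and the corresponding transfer operators commute. We write $A_I=\prod_{i\in I}A_i$, and similarly $B_I$ and $Z_I$. All these operators commute with data-independent linear maps on the algorithm's space.

We will use the following fact about the distributions. Draw $(\sigma,f)$ from $\nu_{I\cup\{i\}}$ and draw $C$ as above. Then $(\sigma,0,C;f)$ has the law $\nu_I$ conditioned on $b_i=0$. If $f'$ is obtained as in the definition of $R_U$, then $(\sigma,1,C;f')$ has the law $\nu_I$ conditioned on $b_i=1$.

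Call $\phi$ *derived* from a state $\psi$ if it results from $\psi$, or from some $F_Y\psi$, by applying operators $A_i$ or $B_i$ with distinct indices. Suppose that $\psi$ has degree at most $s$. For a fixed context, $\phi$ is a linear combination of terms of one form: transfer operators on disjoint free connectors, applied to a function of at most $s$ columns. Only the connectors that contain one of these $s$ nodes have any effect. Hence $\phi$ has degree at most $ks$. The same count applies after one further $R_U$ on a connector of the context, since that connector is disjoint from the others.

**Lemma 7.** *Let $\kappa=(1+\sqrt\rho)^k$. If $\phi$ is derived from a state of the algorithm, then $\|B_i\phi\|_{I\cup\{i\}}\le\kappa\|\phi\|_I$.*

*Proof.* Let $N_c$ be the norm of $\phi$ under $\nu_I$ conditioned on $b_i=c$. Jensen's inequality gives $\|Z_i\phi\|_{I\cup\{i\}}\le N_0$.

Group the terms of $W_i\phi$ according to the set of pools that $U$ meets. A group with $a$ pools has the form $\mathbb E_U\mathsf D_Uh_U$, where
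$$
h_U=\mathbb E_{C\supseteq U}\,R_U\,\phi(\sigma,1,C;\cdot).
$$
These functions have degree at most $kt$. By Jensen's inequality, their mean squared norm is at most $N_1^2$. Lemma 5 gives
$$
\|W_i\phi\|_{I\cup\{i\}}\le\sum_{a<k}\binom ka\rho^{a/2}N_1\le\kappa N_1 .
$$
Finally, $(N_0+N_1)/2\le\sqrt{(N_0^2+N_1^2)/2}=\|\phi\|_I$. ∎

The next lemma bounds the effect of a query on all indices together. The bound does not grow with the number of indices, and this is what allows the algorithm to choose $Y$ adaptively.

**Lemma 8.** *Let $q=2\rho^{k-1}/m$. Let $\phi$ be derived from a state reached after at most $t-1$ queries, and let $O$ be a query. Then*
$$
\sum_{i\notin I}\big\|[A_i,O]\phi\big\|_{I\cup\{i\}}^2\le q\,\|\phi\|_I^2 .
$$

*Proof.* The operator $Z_i$ commutes with $O$. Fix $i$, a node $x$ and an $(I\cup\{i\})$-context $\sigma$. By Lemma 6, $\Pi_x[A_i,O]\phi$ vanishes unless $x$ is a free pool node. In that case
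$$
\Pi_x[A_i,O]\phi=-\frac\pi2\;\mathbb E_{C\ni x}\,\mathsf D_{C\setminus\{x\}}h_C ,\qquad \pi=\Pr[x\in C]\le\frac1m .
$$
Here $\|h_C(f)\|\le2\|\Pi_x\phi(\sigma,1,C;f')\|$, and $h_C$ has degree at most $k(t-1)+k=kt$.

Given $x\in C$, the set $C\setminus\{x\}$ consists of one uniform free node from each of the other $k-1$ pools. Lemma 5 yields
$$
\begin{aligned}
\mathbb E_f\big\|\Pi_x[A_i,O]\phi\big\|^2
&\le\pi^2\rho^{k-1}\,\mathbb E_{C\ni x,\,f}\|\Pi_x\phi(\sigma,1,C;f')\|^2\\
&\le\frac{\rho^{k-1}}{m}\,\mathbb E_{C,f}\Big[\mathbf 1_{x\in C}\,\|\Pi_x\phi(\sigma,1,C;f')\|^2\Big].
\end{aligned}
$$
Average over $\sigma$. The last expectation becomes one under $\nu_I$ conditioned on $b_i=1$, an event of probability $1/2$. Therefore
$$
\big\|\Pi_x[A_i,O]\phi\big\|^2_{I\cup\{i\}}\le q\;\mathbb E_{\nu_I}\Big[\mathbf 1_{x\in C_i}\|\Pi_x\phi\|^2\Big].
$$
The connectors are disjoint, so $\sum_{i\notin I}\mathbf 1_{x\in C_i}\le1$. Summing over $i$ and $x$ proves the claim. ∎

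**Lemma 9.** *The final state $\psi$ satisfies*
$$
\sum_{I\subseteq[m]}2^{|I|}\,\|A_I\psi\|_I^2\le e^{2qt^2}.
$$

*Proof.* Let $\psi_s$ be the state after $s$ queries, and put
$$
a_l(s)^2=\sum_{|I|=l}\|A_I\psi_s\|_I^2 .
$$
Data-independent unitaries do not change these numbers. We have $a_0(s)=1$. The initial state does not depend on $f$, so $a_l(0)=0$ for $l\ge1$.

On the branch with index $x$, at most one of the disjoint connectors $C_i$, $i\in I$, contains $x$. The transfer operators of the others commute with the query. Applying this for each choice of connectors and averaging gives
$$
A_IO\psi_s=OA_I\psi_s+\sum_{i\in I}[A_i,O]\,A_{I\setminus\{i\}}\psi_s .
$$
By Cauchy–Schwarz and Lemma 8,
$$
\sum_{|I|=l}\Big\|\sum_{i\in I}[A_i,O]A_{I\setminus\{i\}}\psi_s\Big\|_I^2
\le l\sum_{|I'|=l-1}\ \sum_{i\notin I'}\big\|[A_i,O]A_{I'}\psi_s\big\|^2_{I'\cup\{i\}}
\le lq\,a_{l-1}(s)^2 .
$$
Since $O$ is pointwise unitary, it follows that
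$$
a_l(s+1)\le a_l(s)+\sqrt{lq}\;a_{l-1}(s).
$$
Induction with Pascal's rule gives $a_l(t)\le\binom tl\sqrt{q^l\,l!}$. Hence $a_l(t)^2\le(qt^2)^l/l!$. Multiply by $2^l$ and sum over $l$. ∎

### D. A selective direct product theorem for planted parities

**Theorem 2.** *Fix any $M$ and any side data. A quantum algorithm with unlimited memory and $t\le m/(1600k^3)$ column queries certifies $K$ indices with probability at most*
$$
\Big(\frac45\Big)^K\exp\Big(\frac{4k^{k-1}\,t^{k+1}}{m^k}\Big).
$$

*Proof.* Fix $Y$ with $|Y|=K$. The event that $b_i=0$ for all $i\in Y$ has probability $2^{-K}$. Conditioned on it, the remaining context and $f$ have the law $\nu_Y$. Since $\psi$ does not depend on its context, $Z_Y\psi=\psi$. The success probability is therefore
$$
2^{-K}\sum_{|Y|=K}\|Z_YF_Y\psi\|_Y^2 .
$$
From $Z_i=A_i+B_i$ we get $Z_Y=\sum_{I\subseteq Y}B_{Y\setminus I}A_I$. Lemma 7 and Cauchy–Schwarz give
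$$
\|Z_YF_Y\psi\|_Y^2\le\kappa^{2K}\Big(\sum_{I\subseteq Y}\|F_YA_I\psi\|_I\Big)^2
\le\kappa^{2K}\Big(\frac32\Big)^K\sum_{I\subseteq Y}2^{|I|}\|F_YA_I\psi\|_I^2 .
$$
The projectors $F_Y$ are mutually orthogonal, so $\sum_Y\|F_YA_I\psi\|_I^2\le\|A_I\psi\|_I^2$ for each $I$. By Lemma 9, the success probability is at most $(3\kappa^2/4)^Ke^{2qt^2}$.

The bound on $t$ gives $\sqrt\rho\le1/(40k)$. Thus $\kappa^2\le e^{1/20}$ and $3\kappa^2/4<4/5$. Finally, $2qt^2=4k^{k-1}t^{k+1}/m^k$. ∎

### E. Main results

**Theorem 3.** *Assume Eq. (1), and let $\log n\le S\le n$. For any number of samples, a quantum learner for $\mathcal M_r$ with space $S$ makes*
$$
T=\Omega\Big(n\,(n/S)^{1-1/r}\Big)
$$
*column queries. The constant depends only on $r$.*

*Proof.* For $1\le K\le m$, put
$$
t(K)=\Big\lfloor\frac{K^{1/r}m^{1-1/r}}{1600k^3}\Big\rfloor .
$$
For large $n$ this is at least half of the number inside the floor. It is also at most $m/(1600k^3)$, so Theorem 2 applies. Because $r=k+1$, the exponent in that theorem is at most $4k^{k-1}(1600k^3)^{-r}K\le10^{-5}K$. The certification probability is thus at most $0.81^K\le2^{-K/4}$.

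If $S\le m/72$, Lemma 4 gives
$$
T=\Omega\big((m/S)\,S^{1/r}m^{1-1/r}\big),
$$
which is the claim. If $S>m/72$, it gives $T=\Omega(n)$, which is the claim in that range. ∎

For Ising models this bound is attained by running the greedy algorithm on many nodes at once. The accounting for the searches follows Ref. [17].

**Theorem 4.** *Fix $d,\alpha,\beta$. There is a constant $c_1$ such that, whenever $M\ge c_1\log n$ and $c_1\log n\le S\le n$, the class $\mathcal M_2$ has*

- *a quantum learner with space $S$ and $O(n^{3/2}S^{-1/2}\log^{5/2}n)$ bit queries, and*
- *a classical learner with space $S$ and $O(n^2S^{-1}\log^2n)$ bit queries.*

*Under Eq. (1), both are optimal up to logarithmic factors.*

*Proof.* Use only the $O(\log n)$ samples required by Lemma 1, and assume that its conclusion holds. Process the nodes in batches of size $D=\Theta(S/\log n)$. For each node $u$ of a batch, store its current set $V_u$ and the columns of $V_u\cup\{u\}$. This takes $O(\log n)$ bits per node.

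At the start of a round, every unfinished node of the batch is *waiting*. Call $j$ *useful* if some waiting $u$ has $j\notin V_u\cup\{u\}$ and $\hat v_{u,j|V_u}>\tau$. Usefulness can be tested coherently with $O(\log n)$ bit queries, by loading the column of $j$ and then unloading it.

Search for a useful $j$ by Lemma 2. Add it to $V_u$ for every waiting $u$ that makes it useful, and let those nodes stop waiting. Repeat until no useful $j$ remains. The nodes still waiting are then finished. After at most $L+1$ rounds all nodes are finished. Prune their sets using the stored columns, and print the edges.

Suppose a round finds $j_1,\dots,j_g$, where $g\le D$. These nodes are distinct. During the $a$-th search, all of $j_a,\dots,j_g$ are useful, because the set of a node does not change while it is waiting. Including the last, unsuccessful search, the number of tests in the round is
$$
O\Big(\log n\,\Big(\sqrt n+\sum_{a=1}^{g}\sqrt{n/a}\Big)\Big)=O\big(\sqrt{nD}\,\log n\big).
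$$
There are $O(n/D)$ batches, so the total is $O(n^{3/2}D^{-1/2}\log^2n)$ bit queries. We abort if this budget is exceeded. There are $O(n)$ searches, and all behave as in Lemma 2 with probability $1-o(1)$. The learner therefore succeeds with probability at least $0.9-o(1)$.

Classically, one scan through the $n$ columns completes a round. This gives $O(n^2D^{-1}\log n)$ bit queries in total. Optimality follows from Theorems 1 and 3. ∎

Finally, we consider algorithms that use the data only through statistics of a few nodes at a time. An *$s$-marginal query* is a unitary $\sum_V|V\rangle\langle V|\otimes O_V$ over sets $V$ of at most $s$ nodes, where $O_V$ depends on the model only through its exact marginal law on $V$.

When it is run with exact scores, the algorithm of Ref. [4] makes $\tilde O(n^{(r+1)/2})$ such queries with constant $s$. The same family of models shows that this is optimal, by the adversary method of Ambainis [18].

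**Theorem 5.** *Assume Eq. (1). Consider a quantum algorithm with unlimited memory whose only access to the model is by $s$-marginal queries. If it recovers the graph of every model in $\mathcal M_r$ with probability at least $2/3$, then it makes $\Omega\big((n/s)^{(r+1)/2}\big)$ queries.*

*Proof.* Purify the algorithm. Let $\psi_i^c$ be its current state on the model of Eq. (2) with $b_i$ set to $c$, and put
$$
\Phi=\sum_{i=1}^m\mathbb E_{b,\mathbf C}\,\operatorname{Re}\langle\psi_i^0,\psi_i^1\rangle .
$$
Initially $\Phi=m$. The two graphs in each term differ, so at the end $\Phi\le(2\sqrt2/3)\,m$.

By Lemma 3, changing $b_i$ changes the marginal on $V$ only if $V$ contains $C_i$ and meets $\{u_i,v_i\}$. Let $G_i$ project onto such sets $V$. One query changes $\Phi$ by at most
$$
2\sum_i\mathbb E\big[\|G_i\psi_i^0\|\,\|G_i\psi_i^1\|\big].
$$

Let $G_i'\ge G_i$ project onto all sets that meet $\{u_i,v_i\}$. Then $\sum_iG_i'\le s$. Each value of $b_i$ has probability $1/2$, so
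$$
\sum_i\mathbb E\|G_i'\psi_i^c\|^2\le2s\qquad(c=0,1).
$$
The state $\psi_i^0$ does not depend on $C_i$. Given the other connectors, $C_i$ lies in a fixed $V$ with probability at most $(s/m)^k$. Hence $\sum_i\mathbb E\|G_i\psi_i^0\|^2\le2s(s/m)^k$.

By Cauchy–Schwarz, one query changes $\Phi$ by at most $4s(s/m)^{k/2}$. The number of queries is therefore $\Omega\big((m/s)^{(k+2)/2}\big)$, and $k+2=r+1$. ∎

## V. Discussion and conclusion

Under Eq. (1), we have determined the quantum and classical time-space tradeoffs for learning bounded-degree Ising models, measured in queries and up to logarithmic factors. With a write-only output, a quantum algorithm that improves the running time of Ref. [4] to $n^{3/2-\epsilon}$ must use $\Omega(n^{2\epsilon})$ qubits. This already holds for ferromagnets on paths of length at most two, at arbitrarily high temperature.

For $r\ge3$ and polylogarithmic memory, the optimal exponent in the sample-oracle model lies between $2-1/r$ and $(r+1)/2$. We have not closed this gap. For $r=3$ the two values are $5/3$ and $2$. By Theorem 5, a better algorithm would have to use more than black-box access to marginals of bounded order.

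A better lower bound on our family would also need a new idea. When $M$ is a large multiple of $\log n$ and the side data are typical, the quantum walk of Refs. [19, 20] determines a given $b_i$ with $O(m^{1-1/r})$ column queries and a large memory. The exponent in Theorem 2 is therefore optimal for small $K$, and any further progress on this family must use the memory bound inside a slice.
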